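# Lower bounds for eigenvalue embedding with no-spillover in undamped piezoelectric systems with indefinite mass matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small a symmetric no-spillover update of an undamped piezoelectric system can be when the mass matrix is indefinite. We consider small updates of a normalized system that replace a bounded number of bounded, separated eigenvalues whose modes satisfy a diffuseness condition. If the span of the replaced eigenvectors is kept, the simplest modal formula is optimal up to a constant. Without this restriction, we bound the eigenvalue shifts of all small updates, and an explicit example shows that the bound is sharp. The condition holds with high probability for Gaussian systems of order $n$ with at most $n/3$ electric coordinates. There an update of small size $\varepsilon$ moves such eigenvalues by at most $C\varepsilon n^{-1/2+C\sqrt\varepsilon}\log^{3/2}n$. For typical modes and $\varepsilon\le\log^{-2}n$, it improves on the modal formula by at most a factor $C\log n$.

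## 1. Introduction

A finite element model of an undamped piezoelectric structure has $n_u$ displacement coordinates and $n_\phi$ electric coordinates, and only the former carry inertia [1]. Its modes are the eigenpairs of

$$P(z)=zM+K,\qquad M=\begin{bmatrix}M_u&0\\0&0\end{bmatrix},\qquad K=\begin{bmatrix}K_u&K_{u\phi}\\K_{u\phi}^T&K_\phi\end{bmatrix},\tag{1.1}$$

where $M$ and $K$ are real symmetric of order $n=n_u+n_\phi$. As in Zhao [2], we assume that $M_u$ and $K_\phi$ are nonsingular and that the finite eigenvalues $\lambda_1,\dots,\lambda_{n_u}$ are simple. Let $x_j$ be a unit eigenvector for $\lambda_j$, and put

$$y_j=Mx_j,\qquad \gamma_j=x_j^TMx_j\ne0 .$$

Eigenvalue embedding with no-spillover replaces a few eigenvalues and leaves all other eigenpairs intact. For quadratic models it was studied in [3, 4, 5]. Zhao [2] gave a parametric family of solutions for (1.1), and Adhikari, Datta, Ganai and Karow [6] gave families for several classes of structured pencils. We consider the following problem.

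**Smallest no-spillover update.** Let $\{\lambda_1,\dots,\lambda_p\}$ be closed under conjugation. An *update* is a real symmetric pencil $\widetilde P=P+\Delta P$ of the form (1.1), with $\widetilde M_u$ and $\widetilde K_\phi$ nonsingular, such that $\widetilde P(\lambda_j)x_j=0$ for $p<j\le n_u$. Its other finite eigenvalues are denoted by $\tilde\lambda_1,\dots,\tilde\lambda_p$. Given these numbers, how small can the *size* $\varepsilon=\|\Delta M\|_2+\|\Delta K\|_2$ be?

The eigenvectors at infinity are kept automatically. When the weights and the norms of $M,K$ are of order one, $\varepsilon$ is equivalent to the quantity Rec.MK that is minimized numerically in [2].

We call an update *span preserving* if its eigenvectors for $\tilde\lambda_1,\dots,\tilde\lambda_p$ span the same space as $x_1,\dots,x_p$. The problem EEP-PS of [2] imposes this restriction, by analogy with the quadratic case [4, 5]. For palindromic quadratic systems, Cai and Qian [7] work without it. The simplest span preserving update is the *modal update*

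$$\Delta M=0,\qquad \Delta K=\sum_{i=1}^p\frac{\lambda_i-\tilde\lambda_i}{\gamma_i}\,y_iy_i^T,\tag{1.2}$$

whose size we denote by $\varepsilon_{\rm mod}$. It is real when the pairing $\lambda_i\mapsto\tilde\lambda_i$ respects conjugation. It is the choice $\Theta=I$, $\widetilde\Gamma_1=\Gamma_1$ in [2, Theorem 2.6], where the formula for $\widetilde K$ should be read with $\Lambda_1^{-1}$ and $\widetilde\Lambda_1^{-1}$.

When $M_u$ is indefinite, $|\gamma_i|$ can be very small and (1.2) very large. The same condition number appears in Saltenberger's upper bounds for symplectic matrices [8]. Its presence is due to symmetry: a real eigenvalue is moved without spillover by the nonsymmetric matrix $\Delta K=(\lambda_1-\tilde\lambda_1)x_1y_1^T$, as in Brauer's theorem [9]. One may therefore hope to remove the factor $1/|\gamma_i|$ by changing $M$, the retained modal masses and the new eigenvectors. We know of no earlier lower bound that exhibits this factor while allowing all these freedoms.

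We prove such a bound for small updates of normalized systems, when the replaced eigenvalues are bounded, bounded in number, separated from each other, and *diffuse* over $m$ scales (assumption (A) below). A span preserving update moves $\lambda_i$ by at most $C\varepsilon|\gamma_i|$, so the free parameters of [2] gain only a constant factor. An arbitrary update moves it by at most

$$C\varepsilon\,(m|\gamma_i|+2^{-m})\,e^{Cm\sqrt\varepsilon},\tag{1.3}$$

and (1.3) is sharp apart from the constants.

The test problems in [2] are randomly generated. They have nonreal eigenvalues, so their mass matrices are indefinite. Their distribution is not specified, and we use the Gaussian model, for which we verify (A) with $m\asymp\log n$ when $n_\phi\le n/3$. The condition numbers of the real eigenvalues of Gaussian symmetric pencils were studied by Beltrán and Kozhasov [10]. Our results say nothing about positive definite $M_u$, where (A) cannot hold for large $m$.

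Section 2 proves the deterministic bounds. Section 3 treats random systems. Section 4 gives examples showing that (1.3) is attained and that diffuseness cannot be omitted.

## 2. Lower bounds for eigenvalue embedding with no-spillover

Norms are Euclidean or spectral. In this section $L\ge2$ is fixed, and $c,C$ are positive constants that depend only on $L$ and may change from line to line.

For a complex symmetric matrix $A$, let $E_0=I$. For $k\ge1$, let $E_k$ be the orthogonal projector onto the left singular vectors of $A$ with singular values at most $4^{-k}$. For an integer $m\ge1$, a vector $y$ is *$(L,m)$-diffuse* for $A$ if

$$L^{-1}2^{-k}\le\|E_ky\|\le L2^{-k},\qquad k=0,\dots,m.\tag{2.1}$$

Thus the singular values below $t$ carry a fraction of order $t$ of $\|y\|^2$, down to $t=4^{-m}$. We call $\lambda_i$ diffuse if $y_i$ is diffuse for $P(\lambda_i)$. In that case $|\gamma_i|\le L2^{-m}$, because $\bar x_i$ lies in the range of $E_m$.

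Our assumption is the following.

**(A)** We have $\|M\|,\|K\|\le L$, $M^2+K^2\succeq L^{-2}I$ and $p\le L$. The eigenvalues $\lambda_1,\dots,\lambda_p$ are $(L,m)$-diffuse, have modulus at most $L$, and are at least $1/L$ apart from each other.

Nothing is assumed about their distance from the retained eigenvalues.

**Lemma 2.1.** *For every update there are a matrix $F$ and vectors $b_1,\dots,b_p$ such that*

$$\Delta P(z)=FP(z)+\sum_{j=1}^pb_jy_j^T=\Big(F+\sum_{j=1}^p\frac{b_jx_j^T}{z-\lambda_j}\Big)P(z).\tag{2.2}$$

*Moreover, $\Delta P(\lambda_i)x_i=\gamma_ib_i$.*

*Proof.* Since the finite eigenvalues are simple,

$$P(z)^{-1}=\operatorname{diag}(0,K_\phi^{-1})+\sum_{j=1}^{n_u}\frac{x_jx_j^T}{\gamma_j(z-\lambda_j)} .$$

The matrix $\Delta M$ annihilates the constant term, so $\Delta P(z)P(z)^{-1}$ is bounded at infinity. Its residue at $\lambda_j$ is $\gamma_j^{-1}\Delta P(\lambda_j)x_jx_j^T$, which vanishes for $j>p$. This gives the last expression in (2.2). The middle one follows from $x_j^TP(z)=(z-\lambda_j)y_j^T$. ∎

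For $i\le p$, put $F_i=F+\sum_{j\le p,\,j\ne i}b_jx_j^T/(\lambda_i-\lambda_j)$. Then

$$\Delta P(\lambda_i)=F_iP(\lambda_i)+b_iy_i^T.\tag{2.3}$$

**Lemma 2.2.** *There is $m_0=m_0(L)$ with the following property. If* (A) *holds with $m\ge m_0$, then $\|F\|,\|F_i\|,\|b_i\|\le C\varepsilon$, and the smallest singular value of $[y_1,\dots,y_p]$ is at least $c$.*

*Proof.* Let $B=\sum_j\|b_j\|$. By (2.2), $FM=\Delta M$ and $FK=\Delta K-\sum_jb_jy_j^T$. As $M^2+K^2\succeq L^{-2}I$, we get $\|F\|,\|F_i\|\le C(\varepsilon+B)$.

Let $1\le k\le m$ and $w=\overline{E_ky_i}$, where $E_k$ belongs to $P(\lambda_i)$. Since $P(\lambda_i)$ is symmetric,

$$y_i^Tw=\|w\|^2,\qquad \|P(\lambda_i)w\|\le4^{-k}\|w\|,\qquad \|w\|\ge2^{-k}/L .$$

Applying (2.3) to $w$ and summing over $i$ gives $B\le C(2^k\varepsilon+2^{-k}B)$. For a large constant $k$, this yields $B\le C\varepsilon$.

Similarly, write

$$v=\sum_j\alpha_jy_j=\alpha_iy_i+P(\lambda_i)\sum_{j\ne i}\frac{\alpha_jx_j}{\lambda_i-\lambda_j}.$$

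Multiplication by $w^T$ gives $|\alpha_i|\le C(2^k\|v\|+2^{-k}\sum_j|\alpha_j|)$. For a large constant $k$ we obtain $\sum_j|\alpha_j|\le C\|v\|$. ∎

We have not yet used the symmetry of the update. The next lemma shows that symmetry forces $b_i$ to be almost as diffuse as $y_i$, and forces $F_i$ almost to preserve this property. The second effect is in the spirit of Lax's theorem on symmetrizable operators [11].

**Lemma 2.3.** *Let $A=A^T$, $\|A\|\le2L^2$, $Ax=0$ and $\|x\|=1$. Let $y$ be $(L,m)$-diffuse for $A$, and put $\gamma=x^Ty$ and $\omega=m|\gamma|+2^{-m}$. If $FA+by^T$ is symmetric and $\|F\|,\|b\|\le\delta$, where $0<\delta\le\frac12$, then*

$$|x^T(I+F)^{-1}b|\le C\delta\,\omega\,e^{Cm\sqrt\delta}.$$

*Proof.* Take a Takagi factorization $A=U\Sigma U^T$, with $U$ unitary and $\Sigma\ge0$ diagonal [12]. Replace $A,F,b,y,x$ by $\Sigma$, $U^*FU$, $U^*b$, $U^*y$, $U^Tx$. This changes neither the hypotheses nor the conclusion. Now the $E_k$ are coordinate projectors, $x=E_mx$, and $\|\Sigma E_k\|\le C4^{-k}$. Symmetry means that

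$$T:=F\Sigma-\Sigma F^T=yb^T-by^T.\tag{2.4}$$

We first estimate $b$. Write $E_kb=\theta_kE_ky+r_k$ with $r_k\perp E_ky$. Then

$$E_kTE_k=(E_ky)r_k^T-r_k(E_ky)^T.$$

By (2.4), this matrix has norm at most $C\delta4^{-k}$. Applying it to $\overline{E_ky}$ and using (2.1), we find $\|r_k\|\le C\delta2^{-k}$. For $l\le k\le m$ we have

$$E_kr_l=(\theta_k-\theta_l)E_ky+r_k,\qquad E_kTE_l=(E_ky)r_l^T-(E_kr_l)(E_ly)^T.\tag{2.5}$$

The first identity, with $k=l+1$, gives $|\theta_{l+1}-\theta_l|\le C\delta$. Also $|\theta_0|\le C\delta$. Hence

$$\|E_kb\|\le C\delta(k+1)2^{-k},\qquad |x^Tb|=|\theta_m\gamma+x^Tr_m|\le C\delta\omega.\tag{2.6}$$

Next we estimate $F$. From (2.5), with $k=m$ for the second bound,

$$\|E_kTE_l\|\le C\delta(k-l+1)2^{-k-l},\qquad \|x^TTE_l\|\le C\delta\omega2^{-l}.$$

Let $D_l=E_l-E_{l+1}$. On the range of $D_l$, the diagonal entries of $\Sigma$ exceed $4^{-l-1}$. Using $F\Sigma=\Sigma F^T+T$ and $x^T\Sigma=0$, we obtain, for $l<k\le m$,

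$$\|E_kFD_l\|\le C\delta(k-l)2^{l-k},\qquad \|x^TFD_l\|\le C\delta\omega2^l.\tag{2.7}$$

Finally, let $v=(I+F)^{-1}b$ and $a_k=2^k\|E_kv\|$. For each $k\le m$,

$$v=b-FE_kv-\sum_{l<k}FD_lv.\tag{2.8}$$

Apply $E_k$, use (2.6) and (2.7), and absorb the term $\delta a_k\le a_k/2$. With $\beta=C\sqrt\delta$, this gives

$$a_k\le\beta^2\Big(k+1+\sum_{l<k}(k-l)a_l\Big).$$

In terms of $s_{-1}=1$ and $s_k=1+a_0+\dots+a_k$, the inequality reads

$$s_k\le s_{k-1}+\beta^2\sum_{j=-1}^{k-1}s_j .$$

Since $\beta^2e^\beta\le(e^\beta-1)^2$, induction yields $s_k\le e^{\beta(k+1)}$. Now apply $x^T$ to (2.8) with $k=m$. By (2.6) and (2.7), $|x^Tv|\le C\delta\omega s_m$, which proves the lemma. ∎

We can now prove the main result.

**Theorem 2.4.** *Suppose that* (A) *holds with $m\ge m_0(L)$, and consider any update of size $\varepsilon\le c$. The new eigenvalues can be numbered, respecting conjugation, so that the following hold.*

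(i) *For $i=1,\dots,p$,*
$$|\tilde\lambda_i-\lambda_i|\le C\varepsilon\,(m|\gamma_i|+2^{-m})\,e^{Cm\sqrt\varepsilon}.$$

(ii) *If the update is span preserving, then $|\tilde\lambda_i-\lambda_i|\le C\varepsilon|\gamma_i|$ for $i=1,\dots,p$, and $\varepsilon_{\rm mod}\le C\varepsilon$.*

*Proof.* By Lemma 2.2, we may assume that $\|F\|,\|F_i\|,\|b_i\|\le C\varepsilon\le\frac12$. By (2.2),

$$q(z):=\prod_{j=1}^p\frac{z-\tilde\lambda_j}{z-\lambda_j}=\frac{1}{\det(I+F)}\det\Big(I+F+\sum_{j=1}^p\frac{b_jx_j^T}{z-\lambda_j}\Big).\tag{2.9}$$

Write $q(z)=1+\sum_i\rho_i/(z-\lambda_i)$. The determinant formula for a rank-one perturbation gives

$$\rho_i=\frac{\det(I+F_i)}{\det(I+F)}\;x_i^T(I+F_i)^{-1}b_i .$$

The matrix $F_i-F$ has rank less than $p$ and norm at most $C\varepsilon$. So the quotient of determinants has modulus at most $2$ if $c$ is small. In particular, $|\rho_i|\le C\varepsilon$.

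Decreasing $c$, we may assume that $\sum_i|\rho_i|\le1/(8L)$. Then $|q-1|\le\frac14$ on the boundary of each of the disjoint discs $|z-\lambda_i|<1/(2L)$. By the argument principle, each disc contains exactly one new eigenvalue, which we call $\tilde\lambda_i$. This numbering respects conjugation. If $\tilde\lambda_i\ne\lambda_i$, then $q(\tilde\lambda_i)=0$, and hence $|\tilde\lambda_i-\lambda_i|\le2|\rho_i|$. The matrix (2.3) is symmetric, so Lemma 2.3 applies to $F_i$ and $b_i$ and proves (i).

For (ii), let $X=[x_1,\dots,x_p]$. There is a matrix $\widetilde\Lambda$, with eigenvalues $\tilde\lambda_1,\dots,\tilde\lambda_p$, such that $\widetilde MX\widetilde\Lambda+\widetilde KX=0$. Thus

$$\gamma_ib_i=\widetilde P(\lambda_i)x_i=\widetilde MX(\lambda_iI-\widetilde\Lambda)e_i.\tag{2.10}$$

By Lemma 2.2, the smallest singular value of $\widetilde MX$ is bounded below when $\varepsilon$ is small. So column $i$ of $\widetilde\Lambda-\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ has norm at most $C\varepsilon|\gamma_i|$. The column Gershgorin discs of $\widetilde\Lambda$ therefore lie in the disjoint discs $|z-\lambda_i|\le C\varepsilon|\gamma_i|$. This proves the first claim. The second follows from

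$$\varepsilon_{\rm mod}\le L^2\sum_{i=1}^p\frac{|\tilde\lambda_i-\lambda_i|}{|\gamma_i|}.\tag{2.11}$$

∎

## 3. Randomly generated systems

Let $n_\phi\le n/3$. Let the entries of $M_u$ and $K$ on and above the diagonal be independent centered Gaussians, with variance $1/n$ off the diagonal and $2/n$ on it. The standing assumptions of Section 1 hold almost surely.

Fix $R\ge2$. In this section $c,C$ depend only on $R$, and $\ell=\log n$. In the proofs we may assume that $n$ is large. Put

$$\Omega=\{\lambda:\ |\lambda|\le R,\ \text{and }\lambda\in\mathbb R\text{ or }|\operatorname{Im}\lambda|\ge1/(2R)\}.$$

Consider pairs $\tau=(\lambda,x)$, where $\lambda\in\Omega$ and $x=(x_u,x_\phi)$ is a unit vector, taken up to a scalar and real if $\lambda$ is real. We call $\tau$ *good* if the span of $(x_u,0)$ and $(\bar x_u,0)$ contains a vector $w$ with

$$\|w\|\le C_0,\qquad w^Tx=1,\qquad\text{and } w^T\bar x=0\text{ if }\lambda\notin\mathbb R.\tag{3.1}$$

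**Lemma 3.1.** *For a suitable $C_0=C_0(R)$, the following hold with probability at least $1-Ce^{-cn}$: $\|M\|,\|K\|\le C$, $M^2+K^2\succeq cI$, and every eigenpair with $\lambda\in\Omega$ is good.*

*Proof.* The norm bounds are standard [13], and we use them to pass from points to nets. A Gaussian vector in $\mathbb R^k$, $k\le2n$, with covariance at least $(c/n)I$ lies in a given ball of radius $Ct$ with probability at most $C^nt^k$. A subset of a ball of radius $C$ in $\mathbb R^k$ has a $t$-net of at most $C^nt^{-k}$ points. In each of the three applications below, $t$ is a sufficiently small constant.

First consider real unit vectors $v=(0,v_\phi)$. The probability that one of them has $\|Kv\|\le t$ is at most $C^nt^{n-n_\phi}$. Outside this event there is $c_1>0$ such that $\|Kv\|\ge c_1$ for all real unit vectors with $\|v_u\|\le c_1$.

Next consider real unit vectors with $\|v_u\|\ge c_1$. The probability that one of them has $\|Mv\|,\|Kv\|\le t$ is at most $C^nt^{n_u}$. This proves $M^2+K^2\succeq cI$. Since $Kx=-\lambda Mx$, every unit eigenvector with $|\lambda|\le R$ then has $\|x_u\|\ge c$. In particular, the real eigenpairs are good.

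Finally, let $\lambda=\alpha+\mathrm i\beta\in\Omega$ be nonreal. It suffices to bound the smallest singular value of $[\operatorname{Re}x_u,\operatorname{Im}x_u]$ from below. If it is at most $t$, then after a change of phase $x=a+\mathrm ib$ with $\|b_u\|\le t$ and $\|a_u\|\ge c$. With $b'=(0,b_\phi)$, we get

$$\|Ka+\alpha Ma\|+\|Kb'+\beta Ma\|\le Ct.\tag{3.2}$$

Fix $(a,b_\phi,\alpha,\beta)$ and condition on $K_\phi$. Expose $K_{u\phi}$, $M_u$ and $K_u$ in this order, and apply the small ball bound successively to $(Ka)_\phi$, $(Kb'+\beta Ma)_u$ and $(Ka+\alpha Ma)_u$. This bounds the probability of (3.2) by $C^nt^{n+n_u}$. There are $n+n_\phi+2$ parameters, so a net gives the total bound $C^nt^{n_u-n_\phi-2}\le e^{-n}$. ∎

To study an eigenpair, we condition on it. For a good $\tau$, let $\mathbb P_\tau$ be the Gaussian law of $(M,K)$ conditioned on the linear equations $P(\lambda)x=0$, and let $\mathbb E_\tau$ be its expectation.

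The model is invariant under $O(n_u)\times O(n_\phi)$. We may therefore assume that $x$ is supported on a set $\mathcal I_0$ consisting of two displacement indices and at most two electric indices. Let $\mathcal I$ be its complement. Under $\mathbb P_\tau$, the following are independent:

- the minors $M_{\mathcal{II}},K_{\mathcal{II}}$, which keep their original law;
- the row pairs $(M_{i\mathcal I_0},K_{i\mathcal I_0})$, one for each $i\in\mathcal I$;
- the pair of corner blocks indexed by $\mathcal I_0\times\mathcal I_0$.

Call an event *$\alpha$-rare* if its conditional $\mathbb P_\tau$-probability is at most $\alpha$ under one of two kinds of conditioning. The first is on the two minors. The second is on all entries except those in row and column $i$ of the two minors, for one fixed $i\in\mathcal I$.

**Lemma 3.2.** *Let $S\subset\Omega$ be a Borel set, and let $\mathcal B$ be a Borel property of $(M,K,\tau)$. Suppose that, for every good $\tau$, the property $\mathcal B$ is covered by $\nu$ events that are $\alpha$-rare. Then the expected number of good eigenpairs with $\lambda\in S$ that have the property $\mathcal B$ is at most $C\nu\sqrt\alpha\;\mathbb E\,\#\{j:\lambda_j\in S\}$.*

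*Proof.* For real $\tau$, the map $(M,K)\mapsto P(\lambda)x$ is onto $\mathbb R^n$. For nonreal $\lambda$, it is onto $\mathbb C^n$ provided that $x,\bar x$ are independent and $x_u\ne0$. Indeed, $Kx$ then ranges over the real hyperplane $\operatorname{Im}(x^*v)=0$, and $\lambda Mx$ lies outside this hyperplane when $M_u=I$. Almost surely all nonreal eigenpairs satisfy these two conditions.

We may thus use the Kac–Rice formula [14, Ch. 6], which is the coarea formula for the two projections of the manifold $\{(M,K,\tau):P(\lambda)x=0\}$. It states that, for all Borel $\psi\ge0$,

$$\mathbb E\sum_{\text{eigenpairs }\tau}\psi(M,K,\tau)=\int\mathbb E_\tau[\psi\,\mathcal J]\,d\pi(\tau),\qquad \mathcal J=\left|\det\begin{bmatrix}P(\lambda)&Mx\\x^*&0\end{bmatrix}\right|^{\beta}.$$

Here $\pi$ is a measure independent of $\psi$, and $\beta=1$ for real $\lambda$ and $\beta=2$ otherwise.

Under either kind of conditioning, the determinant is a polynomial of degree at most $9$ in the remaining Gaussian variables. On Gaussian polynomials of bounded degree, the $L^1$, $L^2$ and $L^4$ norms are equivalent, uniformly in the number of variables [15, Ch. 5]. The conditional Cauchy–Schwarz inequality therefore gives

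$$\mathbb E_\tau[\mathbf 1_{\mathcal E}\,\mathcal J]\le C\sqrt\alpha\;\mathbb E_\tau\mathcal J$$

for every $\alpha$-rare event $\mathcal E$. Sum over the $\nu$ events, integrate over the good $\tau$ with $\lambda\in S$, and compare with the formula for $\psi=\mathbf 1_{\lambda\in S}$. ∎

**Lemma 3.3.** *There are constants $L$ and $C_1$, depending only on $R$, such that the following hold. Let $m$ be the largest integer with $4^{-m}\ge C_1\ell/n$. With probability at least $1-C/n$, every eigenvalue in $\Omega$ is $(L,m)$-diffuse. Moreover, for every Borel set $S\subset\Omega$,*

$$\mathbb E\,\#\{j:\lambda_j\in S,\ |\gamma_j|<(n\ell)^{-1/2}\}\le C\ell^{-1/4}\,\mathbb E\,\#\{j:\lambda_j\in S\}+Ce^{-cn}.\tag{3.3}$$

*Proof.* Fix a good $\tau$ and work under $\mathbb P_\tau$. Write $y=Mx$ and $\gamma=x^Ty$. Let $[x\ U]$ be a unitary matrix on $\mathbb C^{\mathcal I_0}$, and put

$$N=P(\lambda)_{\mathcal{II}},\qquad Z=P(\lambda)_{\mathcal I\mathcal I_0}U,\qquad W=[\,y_{\mathcal I}\ \ Z\,].$$

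*Step 1: covariances.* The rows $W_i$ of $W$ are centered, independent of each other and independent of $N$. Conditioning decreases Gaussian covariances, so $\mathbb E_\tau W_i^*W_i\preceq(C/n)I$ and $\mathbb E_\tau|\gamma|^2\le C/n$. We claim that

$$\mathbb E_\tau W_i^*W_i\succeq(c/n)I\quad\text{for displacement indices }i\in\mathcal I,\qquad \mathbb E_\tau|\gamma|^2\ge c/n.\tag{3.4}$$

For a standard Gaussian vector in a real subspace, the second moment of a complex-valued linear functional is its squared norm on the complexified subspace. Our equations complexify to

$$(K+\lambda M)x=0,\qquad (K+\bar\lambda M)\bar x=0.$$

So it suffices to exhibit bounded complex solutions with prescribed values of $W_i$ and of $\gamma$.

Given a scalar $\alpha$ and a vector $\xi$, set $v=\bar U\xi$ and

$$M_{i\mathcal I_0}^T=\alpha w+\frac{v^T\bar x}{\lambda-\bar\lambda}\,\bar w,\qquad K_{i\mathcal I_0}=v^T-\lambda M_{i\mathcal I_0},$$

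where the term with $\bar w$ is omitted for real $\lambda$. By (3.1), this row pair satisfies both equations and has norm at most $C(|\alpha|+\|\xi\|)$. It gives $W_i=(\alpha,\xi^T)$. Likewise, the corner blocks $ww^T$ of $M$ and $-\lambda ww^T$ of $K$ satisfy both equations and give $\gamma=1$. This proves (3.4).

It follows that the event $|\gamma|<(n\ell)^{-1/2}$ is $C\ell^{-1/2}$-rare. Lemmas 3.1 and 3.2 give (3.3).

*Step 2: small singular values of $N$.* We use the Schur complement method of local semicircle laws [16]. In Steps 2 and 3 we assume the norm bounds of Lemma 3.1, and we discard $O(n\ell)$ events that are $n^{-10}$-rare.

Let $t$ run through the powers of $2$ in $[t_0,1]$, where $t_0=C_2\ell/n$ and $C_2$ is a large constant chosen last. Put $\vartheta=\ell/(nt)\le1/C_2$ and

$$Q=t(NN^*+t^2I)^{-1},\qquad G=N^*(NN^*+t^2I)^{-1}.$$

Then

$$\begin{bmatrix}-\mathrm itI&N\\N^*&-\mathrm itI\end{bmatrix}^{-1}=\begin{bmatrix}\mathrm iQ&G^*\\G&\mathrm i\bar Q\end{bmatrix},\tag{3.5}$$

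and

$$\|Q\|,\|G\|\le1/t,\qquad \|Q\|_F^2+\|G\|_F^2=\operatorname{tr}Q/t.\tag{3.6}$$

Let $s=\frac1n\operatorname{tr}Q$ and $g=\frac1n\operatorname{tr}G$. Let $s_u$ and $g_u$ be the contributions of the displacement indices to these sums. Put $\chi_i=1$ for a displacement index and $\chi_i=0$ for an electric one.

For $i\in\mathcal I$, let $r$ be column $i$ of $N$ without its diagonal entry. Define $Q',G'$ from $N$ with row and column $i$ removed. The Schur complement formula, applied to the two copies of $i$ in (3.5), gives

$$Q_{ii}=\frac{t+a_i}{(t+a_i)^2+|\zeta_i|^2},\qquad G_{ii}=\frac{\bar\zeta_i}{(t+a_i)^2+|\zeta_i|^2},\tag{3.7}$$

where $a_i=r^*Q'r$ and $\zeta_i=N_{ii}-r^TG'r$.

We recall the Hanson–Wright inequality [13]. If $\xi$ is a centered real Gaussian vector with covariance at most $(C/n)I$ and $H$ is a fixed matrix, then

$$|\xi^TH\xi-\mathbb E\,\xi^TH\xi|\le C(\sqrt\ell\,\|H\|_F+\ell\|H\|)/n\tag{3.8}$$

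except with probability $n^{-10}$. We apply this to $a_i$ and $\zeta_i$, using

$$\mathbb E|r_j|^2=(1+\chi_i\chi_j|\lambda|^2)/n,\qquad \mathbb Er_j^2=(1+\chi_i\chi_j\lambda^2)/n.$$

We also discard the event $|N_{ii}|>C\sqrt{\ell/n}$. Setting row and column $i$ of $N$ to zero changes (3.5) by a matrix of rank at most $4$ and norm at most $2/t$. So the normalized traces and partial traces of $Q',G'$ differ from those of $Q,G$ by at most $C/(nt)$. Together with (3.6), this yields, for all $i$ and $t$,

$$\big|a_i-s-\chi_i|\lambda|^2s_u\big|+\big|\zeta_i+g+\chi_i\lambda^2g_u\big|\le C\sqrt\vartheta\,(1+s).\tag{3.9}$$

Suppose for the moment that, at a given $t$, the right side of (3.9) is at most $\kappa s$, where $\kappa\le\frac12$ is a small constant. Then $s/2\le a_i\le Cs$. By (3.7), $Q_{ii}\le2/s$ and $|G_{ii}|^2\le2Q_{ii}/s$. Hence $s^2\le2$ and $\frac1n\sum_i|G_{ii}|^2\le2$. It follows that $|\zeta_i|\le C$, so $Q_{ii}\ge cs$ and $s_u\ge cs$. We show that $s\ge c_0$ for a constant $c_0=c_0(R)>0$.

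If $\lambda$ is real, then $g$ and $g_u$ are real. Sum the identity $1=Q_{ii}(t+a_i)+G_{ii}\zeta_i$ over $i$. This gives

$$\tfrac12\le|\mathcal I|/n\le Cs-g^2-\lambda^2g_u^2\le Cs.$$

If $\lambda$ is nonreal, then $|1+\lambda^2|^2=(1+|\lambda|^2)^2-4(\operatorname{Im}\lambda)^2$, so $|1+\lambda^2|\le1+|\lambda|^2-c$. Let

$$\varrho=\max_i\frac{|\zeta_i|}{t+a_i}=\max_i\frac{|G_{ii}|}{Q_{ii}},$$

and suppose that $\varrho\ge1$. For a displacement index and small $\kappa$, (3.9) gives

$$|\zeta_i|\le\varrho\,(s+|\lambda|^2s_u-cs_u)+\kappa s\le(1-c')\varrho\,a_i$$

with a constant $c'>0$. Therefore $|g_u|\le(1-c')\varrho s_u$. For an electric index and small $\kappa$, we then get

$$|\zeta_i|\le\varrho(s-c's_u)+\kappa s<\varrho\,a_i.$$

This contradicts the definition of $\varrho$. Hence $\varrho<1$, and (3.7) gives $Q_{ii}\ge1/(2t+2a_i)\ge c$. Thus $s\ge c_0$ in this case too.

It remains to justify the temporary supposition. Decreasing $c_0$ if necessary, we have $s\ge c_0$ at $t=1$, because $\|N\|\le C$. Halving $t$ reduces $s$ by at most a factor $2$. If $s\ge c_0/2$ and $C_2$ is large, then the right side of (3.9) is at most $\kappa s$, and so $s\ge c_0$ again. By induction, for all our values of $t$,

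$$c\le s_u\le s\le2,\qquad \frac1n\sum_i|G_{ii}|\le2.\tag{3.10}$$

*Step 3: the vector $y$.* Given the minors, the means of $W^*QW$ and $W^TGW$ are

$$\sum_iQ_{ii}\,\mathbb E_\tau W_i^*W_i\qquad\text{and}\qquad\sum_iG_{ii}\,\mathbb E_\tau W_i^TW_i.$$

By (3.6) and (3.8), outside rare events their entries differ from the means by at most $C\sqrt\vartheta\,(1+s)$. We also discard the event $|\gamma|^2>C\ell/n$. For large $C_2$, (3.4) and (3.10) then imply

$$cI\preceq W^*QW\preceq CI,\qquad \|W^TGW\|\le C,\qquad |\gamma|^2\le Ct.\tag{3.11}$$

Let

$$f(t)=t\,y^*\big(P(\lambda)P(\lambda)^*+t^2I\big)^{-1}y=\min_\xi\big(t^{-1}\|y-P(\lambda)\xi\|^2+t\|\xi\|^2\big).$$

With $V=\operatorname{diag}([x\ U],I)$, the value of $f$ does not change if we replace $P(\lambda)$ and $y$ by

$$V^TP(\lambda)V=\begin{bmatrix}0&0&0\\0&*&Z^T\\0&Z&N\end{bmatrix},\qquad V^Ty=\begin{bmatrix}\gamma\\y_0\\y_{\mathcal I}\end{bmatrix}.$$

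For a lower bound, keep only the last block of the residual and minimize over the last block of $\xi$. By (3.11),

$$f(t)\ge\min_{\xi_0}\,(y_{\mathcal I}-Z\xi_0)^*Q(y_{\mathcal I}-Z\xi_0)\ge c.$$

For an upper bound, define $v$ by $\overline{Z^*QZv}=y_0-Z^TGy_{\mathcal I}$. Then $\|v\|\le C$ by (3.11). The choice $\xi=(0,0,Gy_{\mathcal I}+\overline{QZv})$ makes the middle block of the residual vanish, and gives

$$f(t)\le|\gamma|^2/t+2y_{\mathcal I}^*Qy_{\mathcal I}+2v^*Z^*QZv\le C.$$

Let $\mu(t)$ be the squared norm of the projection of $y$ onto the left singular vectors of $P(\lambda)$ with singular values at most $t$. Then $\mu(t)\le2tf(t)\le Ct$. The bound $\mu(t)\le Ct$ also holds for $t\ge1$. For any power $a\ge1$ of $2$, it follows that

$$c\le f(t)\le\frac{\mu(at)}t+\sum_{j\ge0}\frac{\mu(2^{j+1}at)}{4^ja^2t}\le\frac{\mu(at)}t+\frac Ca .$$

Take $a$ to be a large constant. Then $ct\le\mu(t)\le Ct$ for all powers $t$ of $2$ in $[at_0,1]$. Together with $\mu(1)\le\|y\|^2\le C$, this is (2.1), with $C_1=aC_2$.

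By Lemma 3.2, the expected number of good eigenpairs for which the norm bounds hold but (2.1) fails is at most $Cn\ell\cdot n^{-5}\cdot n\le C/n$. Lemma 3.1 completes the proof. ∎

Call a set of eigenvalues *admissible* if it is closed under conjugation, has at most $R$ elements, lies in $|z|\le R$, and has pairwise distances at least $1/R$. Such a set is contained in $\Omega$. Call $\lambda_j$ *typical* if $|\gamma_j|\ge(n\log n)^{-1/2}$. Estimate (3.3) justifies this name, for real and for nonreal eigenvalues in $\Omega$.

**Theorem 3.4.** *Let $n_\phi\le n/3$. With probability at least $1-C/n$, the Gaussian system has the following property. For every admissible set $\{\lambda_1,\dots,\lambda_p\}$ and every update of size $\varepsilon\le c$, the new eigenvalues can be numbered so that:*

(i) $\max_i|\tilde\lambda_i-\lambda_i|\le C\varepsilon\,n^{-1/2+C\sqrt\varepsilon}\log^{3/2}n$;

(ii) *if $\lambda_1,\dots,\lambda_p$ are typical, then $\varepsilon_{\rm mod}\le C\varepsilon\,n^{C\sqrt\varepsilon}\log n$;*

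(iii) *if the update is span preserving, then $\varepsilon_{\rm mod}\le C\varepsilon$.*

*Proof.* By Lemmas 3.1 and 3.3, assumption (A) holds simultaneously for all admissible sets, with a constant $L$, with $m\asymp\ell$ and with $2^{-m}\asymp\sqrt{\ell/n}$. Since $|\gamma_i|\le L2^{-m}$, Theorem 2.4(i) gives (i). For typical eigenvalues we have $2^{-m}\le C\ell|\gamma_i|$, so (ii) follows from Theorem 2.4(i) and (2.11). Statement (iii) is Theorem 2.4(ii). ∎

In particular, fix $0<\eta\le\frac12$ and let $n$ be large. On the event of the theorem, any update that moves an admissible set by a matching distance of at least $n^{-1/2+\eta}$ has size at least $c\eta^2$. For typical eigenvalues, no update of size at most $\log^{-2}n$ improves on (1.2) by more than a factor $C\log n$.

## 4. Examples

In both examples $n_\phi=1$, $K_{u\phi}=0$ and $K_\phi=-1$. We display only the displacement blocks, and the updates we construct change only these blocks. We take $p=1$ and $\lambda_1=2$. All constants are absolute.

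**Example 4.1.** Let $m\ge2$, and index the displacement coordinates by $0,\dots,m$. Let $S$ be the lower shift and $J$ the reversal matrix. Set

$$M_u=(I-S/2)^{-1}J,\qquad \Sigma=\operatorname{diag}(1,4^{-1},\dots,4^{-(m-1)},0),\qquad K_u=\Sigma-2M_u .$$

The matrix $M_u$ is Hankel, hence symmetric, and its singular values lie in $[\frac23,2]$.

The finite eigenvalues are $2$ minus the eigenvalues of $\Sigma^{1/2}M_u^{-1}\Sigma^{1/2}$. The $(k,l)$ entry of $M_u^{-1}$ is $1$ for $k+l=m$, is $-\frac12$ for $k+l=m-1$, and is zero otherwise. So the last row and column of $\Sigma^{1/2}M_u^{-1}\Sigma^{1/2}$ vanish, and its leading block is antitriangular and nonsingular. In the order $0,m-1,1,m-2,\dots$, this block is unreduced symmetric tridiagonal. Hence all finite eigenvalues are real and simple. They lie in $[\frac12,\frac72]$.

For $\lambda_1=2$ we have

$$x_1=e_m,\qquad y_1=(2^{-k})_{k=0}^m,\qquad \gamma_1=2^{-m}.$$

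Assumption (A) holds with $L=5$.

Let $F_0=-\frac12S(I-S/2)^{-2}$ and $b_0=-F_0e_0$. The entries of $F_0$ are $-(k-l)2^{l-k}$ for $k\ge l$, and the entries of $b_0$ are $k2^{-k}$. For $0<\delta\le1$, define

$$\Delta P(z)=\delta\,\big(F_0P(z)+b_0y_1^T\big).$$

The matrix $F_0M_u$ is Hankel, and a direct calculation gives

$$(F_0\Sigma+b_0y_1^T)_{kl}=\min(k,l)\,2^{-k-l}.\tag{4.1}$$

Thus $\Delta P$ is symmetric. It keeps the other eigenpairs, because $y_1^Tx_j=0$ for $j>1$. We have $\|F_0M_u\|\le4$, and (4.1) is positive semidefinite with trace less than $1$. So $\Delta P$ is an update of size at most $13\delta$.

By (2.9), $\tilde\lambda_1=2-h$, where $h=e_m^T(I+\delta F_0)^{-1}e_0$. This is $2^{-m}$ times the coefficient of $w^m$ in

$$\Big(1-\frac{\delta w}{(1-w)^2}\Big)^{-1}=1+\frac{\delta w}{1-(2+\delta)w+w^2}.$$

Define $\theta>0$ by $2\cosh\theta=2+\delta$, so that $\theta\ge\sqrt\delta/2$. Then

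$$h=\delta\,2^{-m}\,\frac{\sinh m\theta}{\sinh\theta}=\delta\,2^{-m}\sum_{j=0}^{m-1}e^{(m-1-2j)\theta}\ \ge\ \tfrac14\,\delta\,m\,\gamma_1\,e^{m\sqrt\delta/8},$$

where we kept only the terms with $j\le(m-1)/4$.

For large $m$, this example has three consequences.

1. The bound in Theorem 2.4(i) is attained, apart from the constants, for all small $\varepsilon$. Both the factor $m$ and the exponential in $m\sqrt\varepsilon$ are needed.
2. Let $\delta\le m^{-2}$. By Theorem 2.4(ii), every span preserving update with the same shift $h$ has size at least $cm\delta$. So dropping the restriction imposed in [2] gains the unbounded factor $cm=c\log_2(1/\gamma_1)$ over every solution of the EEP-PS.
3. By Theorem 2.4(i), every update that moves $\lambda_1$ by $2^{-m/2}$ or more has size at least $c$. So an exponentially small shift can force a change of order one, although $M_u$ has condition number at most $3$.

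**Example 4.2.** Without diffuseness, the gain can be as large as the factor $1/|\gamma_1|$ itself. For $0<\gamma<1$, let

$$M_u=\begin{bmatrix}\gamma&1\\1&0\end{bmatrix},\qquad K_u=\begin{bmatrix}0&0\\0&1\end{bmatrix}-2M_u .$$

The finite eigenvalues are $\lambda_1=2$ and $\lambda_2=2+\gamma$, and $x_1=e_1$, $\gamma_1=\gamma$. Consider

$$\Delta P(z)=h\,(z-\lambda_2)\,e_1e_1^T.$$

It vanishes at $\lambda_2$, and the determinant of the updated displacement block is $-(z-\lambda_2)(z-2-h)$. So this update moves $\lambda_1$ by $h$ and has size at most $4|h|$.

On the other hand, $\|M_u^{-1}\|\le2$. Applying (2.2) to displacement vectors shows that $\|b_1\|\le C\varepsilon$ for every update. By (2.10), a span preserving update with shift $h$ therefore has size at least $c\min(1,|h|/\gamma)$.

Example 4.1 shows that the logarithm in Theorem 3.4(ii) cannot be removed by using diffuseness alone. We do not know whether Gaussian systems actually admit a gain of order $\log n$.
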